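\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\reg}{\operatorname{reg}}

\title{Dimension-Free Minimax Rates for Performative Prediction\\ without Response Modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In performative prediction, the data on which a model is scored depend on the model that was deployed. Methods that optimize the resulting risk without modeling this response pay for every parameter. Their best general bounds for reaching an $\epsilon$-stationary point in $\R^d$ are $O(d\epsilon^{-2})$ deployments and $O(d^2\epsilon^{-6})$ samples.

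We show that the parameter count can be removed when the population responds to the model's predictions in a Lipschitz way. The response needs no parametric form, its strength is arbitrary, and the predictor may be nonlinear. Up to a logarithm, $d$ is replaced in both bounds by an effective dimension: the number of directions in which a unit step moves the predictions by at least a constant times $\epsilon$. This number is $O(\min\{d,\epsilon^{-2}\})$.

We prove lower bounds that match up to logarithms. They hold for all randomized algorithms, already for linear predictors, and for every bounded feature distribution with polylogarithmically many non-negligible directions. In high dimension the minimax cost is therefore $\widetilde\Theta(\epsilon^{-4})$ deployments and $\widetilde\Theta(\epsilon^{-10})$ samples. These dimension-free upper bounds also hold for individuals who best-respond to their own scores according to unknown preferences.
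\end{abstract}

\section{Introduction}
People react to the predictions made about them. A credit score changes the terms of a loan, and hence the chance that it is repaid. Performative prediction~\cite{perdomo} describes this by a map $D(\cdot)$ from a deployed decision $x\in\R^d$ to a data distribution. For a known loss $\ell$, the decoupled risk and the \emph{performative risk} are
\[
R(x_1,x_2)=\E_{z\sim D(x_2)}[\ell(z;x_1)],\qquad PR(x)=R(x,x).
\]
The performative risk is generally nonconvex, so the goal is an $\epsilon$-stationary point ($\epsilon$-SP), meaning $\|\nabla PR(x)\|\le\epsilon$.

One can fit a parametric model of $D(\cdot)$~\cite{miller,izzo,hamaguchi}, at the risk of misspecifying it. Du, Xie and Dong~\cite{du} avoid such a model. Their method, PTRO, measures the response separately in each of the $d$ coordinates, and uses $O(d\epsilon^{-2})$ deployments and $O(d^3\epsilon^{-6})$ samples. Random directions reduce the sample count to $O(d^2\epsilon^{-6})$~\cite{hikimatakeda,liu26}. For a large model, either cost is prohibitive. Du, Xie and Dong view the dependence on $d$ as the price of dropping the response model, and suggest that it may shrink if the response passes through a low-dimensional statistic. This leaves a basic question:
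\emph{must the cost of model-free performative optimization grow with the size of the model, and if not, what determines it?}

Our starting point is that a population sees predictions and not parameters. Although the response is unknown, the predictor is known, so the learner can compute from one deployment which parameter directions move the predictions. A trace bound shows that only $O(\epsilon^{-2})$ orthogonal directions move them at rate $\epsilon$ or more. Experiments are needed only in those directions.

The harder question is whether this is the best one can do. In most of the directions that remain, the response has slope only $O(\epsilon)$. One might hope that so weak an effect could be learned once and then reused over many iterations. We show that it cannot: the learner can be forced to learn it afresh nearly $\epsilon^{-2}$ times.

Our contributions are as follows, where $d_\epsilon$ is the effective dimension defined in~\eqref{eq:deff}.
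\begin{itemize}
\item Under the prediction sensitivity of Mofakhami, Mitliagkas and Gidel~\cite{mofakhami}, we find an $\epsilon$-SP with high probability from $\widetilde O(d_{c\epsilon}\epsilon^{-2})$ deployments and $\widetilde O(d_{c\epsilon}^2\epsilon^{-6})$ samples (Theorem~\ref{thm:upper}). No low-rank structure is assumed.
\item We prove matching lower bounds for both resources, separately for each feature distribution (Theorem~\ref{thm:lower}). The minimax cost stops growing with $d$ at $d\asymp\epsilon^{-2}$ (Corollary~\ref{cor:minimax}).
\item Exact best responses need not satisfy prediction sensitivity. We obtain dimension-free bounds for them as well, without knowing the individuals' utilities or costs (Theorem~\ref{thm:br}).
\end{itemize}

\section{Related work}
Table~\ref{tab} compares guarantees for smooth nonconvex performative risks. Earlier model-free methods do not need our sensitivity assumption, but their bounds grow polynomially with $d$. The assumption was introduced in~\cite{mofakhami} to show that retraining converges to a performatively \emph{stable} point when the sensitivity is small. We target the gradient of the performative risk itself and allow any sensitivity.

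The closest lower bound is that of Xia and Yuan~\cite{xia}, who attach a hidden direction to each stage of a chain. Our construction shares this plan. Their number of stages, however, is only polylogarithmic when the Lipschitz constant is $\widetilde O(\epsilon)$, which is the regime that prediction sensitivity imposes. Appendix~\ref{app:background} gives further background and the sources of our tools.

\begin{table}[t]
\centering\small
\caption{Total cost of reaching an $\epsilon$-SP. A dash means that we quote only the sample bound.}
\label{tab}
\begin{tabular}{llcc}
\toprule
Method & Response structure & Deployments & Samples\\
\midrule
DSA-PGM~\cite{hamaguchi} & parametric family & -- & $O(d^2\epsilon^{-5})$\\
Guided-ZO~\cite{guided} & none & -- & $O(d^4\epsilon^{-6})$\\
PTRO~\cite{du} & none & $O(d\epsilon^{-2})$ & $O(d^3\epsilon^{-6})$\\
Random directions~\cite{hikimatakeda,liu26} & none & -- & $O(d^2\epsilon^{-6})$\\
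\midrule
Corollary~\ref{cor:minimax} & prediction-sensitive &
$\widetilde\Theta(\min\{d\epsilon^{-2},\epsilon^{-4}\})$ &
$\widetilde\Theta(\min\{d^2\epsilon^{-6},\epsilon^{-10}\})$\\
Theorem~\ref{thm:br} & best-responding & $\widetilde O(\epsilon^{-4})$ &
$\widetilde O(\min\{d^2\epsilon^{-6},\epsilon^{-10}\})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup}
\paragraph{Objective.}
A data point $z=(w,y)$ consists of features and an outcome. The decision $x$ parameterizes a known predictor $f_x(w)\in\R^p$, whose derivative in $x$ is written $\nabla f_x(w)\in\R^{d\times p}$. The learner starts at $x_0$ and must output an $\epsilon$-SP. Let $\mathcal L=\{x:PR(x)\le PR(x_0)\}$.

\begin{assumption}[Regularity]\label{as:reg}
There is an open convex set $\X$, containing the closed unit ball around every point of $\mathcal L$, with the following properties.
\begin{itemize}
\item[(a)] $PR(x_0)-\inf PR\le\Delta$, $R$ is continuously differentiable on $\X\times\X$, and $\nabla PR$ is $L$-Lipschitz on $\X$, where $L\ge1$.
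\item[(b)] For $x\in\X$ and $z\sim D(x)$, the loss $\ell(z;x)$ has variance at most $\sigma^2$. Its gradient $\nabla_x\ell(z;x)$ has mean $\nabla_{x_1}R(x,x)$ and total variance at most $\nu^2$.
\item[(c)] For every $w$, the map $x\mapsto f_x(w)$ is differentiable on $\X$ with $\|\nabla f_x(w)\|_F\le G$.
\end{itemize}
\end{assumption}

\paragraph{Deployment and sampling.}
As in~\cite{du}, a deployment consists of choosing $x$ and drawing a batch of independent samples from $D(x)$. Individuals are not tracked across deployments. We count deployments and samples separately. Constants $c,C>0$, and those in $O(\cdot)$, depend only on the constants in the assumptions and never on $d$, $p$ or $\epsilon$.

\paragraph{Problem scope: Prediction-sensitive populations.}
Our main assumption says that the distribution changes little when the predictions change little.

\begin{assumption}[Prediction sensitivity]\label{as:sens}
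For some $\Lambda<\infty$ and all $x,x'\in\X$,
\[
\chi^2\bigl(D(x')\,\|\,D(x)\bigr)\le\Lambda^2\,\E_{z\sim D(x)}\|f_{x'}(w)-f_x(w)\|^2 .
\]
\end{assumption}

This follows from the sensitivity and norm-ratio conditions of~\cite{mofakhami}. It is preserved under mixing response types with a common $\Lambda$, because $\chi^2$ is jointly convex and the right side is linear in $D(x)$. Two examples show its range.
\begin{itemize}
\item \emph{Outcome performativity.} Features have a fixed law, and $y$ is Bernoulli with mean $\pi(w,f_x(w))$. Any unknown $\pi$ is allowed if it is uniformly Lipschitz in the score and bounded away from $0$ and $1$.
\item \emph{Logit response.} An individual picks $w$ with probability proportional to $\exp(f_x(w)-\mathrm{cost}(w))$, for an arbitrary private cost. If $h=f_{x'}-f_x$ satisfies $|h|\le B$, the divergence is $\operatorname{Var}(e^h)/(\E e^h)^2\le e^{4B}\E h^2$.
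\end{itemize}

\paragraph{Effective dimension.}
Let $\Sigma(x)=\E_{z\sim D(x)}[\nabla f_x(w)\nabla f_x(w)^\top]$, with eigenvalues $\lambda_j(x)$. Its nonzero eigenvalues are those of the predictor's tangent kernel. Since $\operatorname{tr}\Sigma(x)\le G^2$,
\begin{equation}\label{eq:deff}
d_\eta:=\max\Bigl\{1,\ \sup_{x\in\mathcal L}\#\{j:\lambda_j(x)\ge\eta^2\}\Bigr\}\ \le\ \min\bigl\{d,\lceil G^2/\eta^2\rceil\bigr\}.
\end{equation}
The case suggested in~\cite{du}, where the response depends on a known statistic of $x$ in $\R^p$, corresponds to an $f_x$ that does not depend on $w$. There $d_\eta\le p$.

\section{Prediction-Subspace Trust-Region Optimization}
Our method, PSTR, spends its exploratory deployments on the directions that move the predictions. It uses a resolution $\eta=c\epsilon$, for a small constant $c$.

\subsection{Local approximation}
\paragraph{Prediction subspace.}
At the current decision $x$, form the empirical version $\widehat\Sigma$ of $\Sigma(x)$. Let $S$ be the span of its eigenvectors with eigenvalue at least $2\eta^2$, and let $r=\dim S$. The subspace is recomputed at every iteration. We write $\Pi_S$ for the orthogonal projection onto it.

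\paragraph{Gradient inside the subspace.}
Draw $N=10^5r$ independent uniform unit vectors $u_i\in S$. Let $\widehat{PR}(x\pm\eta u_i)$ be the mean loss on $\lceil r\eta^{-4}\rceil$ fresh samples from that deployment. Set
\[
\hat g_S=\frac rN\sum_{i=1}^N\frac{\widehat{PR}(x+\eta u_i)-\widehat{PR}(x-\eta u_i)}{2\eta}\,u_i ,
\]
with $\hat g_S=0$ if $r=0$.

\paragraph{Gradient outside the subspace.}
Let $\hat q$ be the mean of $\nabla_x\ell(z;x)$ over $\lceil\eta^{-2}\rceil$ fresh samples from $D(x)$. The full estimate is
\begin{equation}\label{eq:ghat}
\hat g=\hat g_S+\Pi_{S^\perp}\hat q .
\end{equation}

\subsection{Trust-Region Updates}
We form several independent copies of $\hat g$ and take their \emph{majority center}~\cite{hsu}. This is the copy around which the smallest ball contains more than half of all copies. It defines a linear model, which Algorithm~\ref{alg} minimizes over a ball of fixed radius.

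\begin{algorithm}[h]
\caption{PSTR}\label{alg}
\begin{algorithmic}[1]
\Require $x_0,\epsilon,\delta$. Set $\eta=c\epsilon$, $\alpha=\epsilon/(4L)$, $T=\lfloor16L\Delta/\epsilon^2\rfloor+1$, $\Gamma=\lceil8\log(4T/\delta)\rceil$.
\For{$k=0,\dots,T-1$}
\State Compute $S$ from $\lceil\Gamma G^4\eta^{-4}\rceil$ samples of $D(x_k)$.
\State For this $S$, form $\Gamma$ independent copies of~\eqref{eq:ghat}. Let $v_k$ be their majority center.
\State \textbf{if} $\|v_k\|\le3\epsilon/4$ \textbf{then return} $x_k$
\State $x_{k+1}\gets x_k-\alpha v_k/\|v_k\|$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence results}
\subsection{Estimator Accuracy}
The analysis needs one property of $\hat q$: its bias must be small in directions that barely move the predictions.

\begin{definition}[Adequate estimate]
An estimate $\hat q$ with mean $q$ is adequate at $x$ if $\E\|\hat q-q\|^2\le C\eta^2$ and
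\[
|\ip{\nabla PR(x)-q}{u}|\le C\Bigl(\sqrt{u^\top\Sigma(x)u}+\eta\Bigr)\qquad\text{for every unit vector }u .
\]
\end{definition}

\begin{lemma}\label{lem:adequate}
Under Assumptions~\ref{as:reg} and~\ref{as:sens}, $\hat q$ is adequate at every $x\in\mathcal L$.
\end{lemma}

\begin{definition}[True iteration]
Iteration $k$ is true if $\dim S\le d_\eta$ and
$\|v_k-\nabla PR(x_k)\|\le(\epsilon+\|\nabla PR(x_k)\|)/16$.
\end{definition}

\begin{lemma}[Probability of a true iteration]\label{lem:true}
Suppose Assumption~\ref{as:reg} holds, $x_k\in\mathcal L$, and $\hat q$ is adequate at $x_k$. If $c$ is small enough, then, given the past, iteration $k$ is true with probability at least $1-\delta/T$.
\end{lemma}

\subsection{High-Probability Convergence}
\begin{theorem}[Upper bound]\label{thm:upper}
Suppose Assumptions~\ref{as:reg} and~\ref{as:sens} hold, and let $\epsilon,\delta\in(0,1/2]$. With probability at least $1-\delta$, PSTR returns an $\epsilon$-SP after
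\[
O\Bigl(d_{c\epsilon}\,\epsilon^{-2}\log\frac1{\epsilon\delta}\Bigr)\ \text{deployments}
\qquad\text{and}\qquad
O\Bigl(d_{c\epsilon}^2\,\epsilon^{-6}\log\frac1{\epsilon\delta}\Bigr)\ \text{samples}.
\]
\end{theorem}
The algorithm does not need to know the effective dimension.

\subsection{Sample and deployment complexity}
Both bounds are optimal up to logarithms and a constant factor in $\epsilon$. Write $\iota=\log(1/\epsilon)$.

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c,C_*,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$. Let $f_x(w)=\ip xw$, and fix any distribution of $w$ on the unit ball for which $d_{C_*\epsilon\iota^2}\ge C_*\iota^2$.

There are a loss and a family of populations, all with this feature distribution and all satisfying Assumptions~\ref{as:reg} and~\ref{as:sens} with $\Delta=L=\sigma=\nu=G=\Lambda=1$, with the following property. Any randomized algorithm that outputs an $\epsilon$-SP with probability at least $1/2$ on each of them needs, in the worst case, at least
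\[
c\,d_{C_*\epsilon}\,\epsilon^{-2}/\iota\ \text{ deployments}
\qquad\text{and}\qquad
c\,d_{C_*\epsilon}^2\,\epsilon^{-6}/\iota\ \text{ samples}.
\]
Each bound holds even if the other resource is unlimited.
\end{theorem}

\begin{corollary}[Minimax rates]\label{cor:minimax}
Let $\epsilon$ be small enough and $d\ge C_*\iota^2$. Over all problems satisfying Assumptions~\ref{as:reg} and~\ref{as:sens} with unit constants, the minimax cost of finding an $\epsilon$-SP is
\[
\widetilde\Theta\bigl(\min\{d\epsilon^{-2},\epsilon^{-4}\}\bigr)\ \text{deployments}
\qquad\text{and}\qquad
\widetilde\Theta\bigl(\min\{d^2\epsilon^{-6},\epsilon^{-10}\}\bigr)\ \text{samples}.
\]
PSTR attains both at once.
\end{corollary}

\paragraph{Dimension dependence.}
Spectral decay gives intermediate rates. If $\lambda_j\asymp j^{-a}$ for a fixed $a>1$ and $d\ge\epsilon^{-2/a}$, the two theorems give $\widetilde\Theta(\epsilon^{-2-2/a})$ deployments and $\widetilde\Theta(\epsilon^{-6-4/a})$ samples.

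Some assumption on the response is necessary. Without Assumption~\ref{as:sens}, our hard instance can use all $d$ coordinates, and then requires $\Omega(d^2\epsilon^{-6}/\iota)$ samples once $d\ge C\iota^2$ (Appendix~\ref{app:embed}).

\subsection{Best-responding populations}
An individual who best-responds to a linear score reacts to every coefficient, including those of features that barely vary in the population. Assumption~\ref{as:sens} can then fail. The fact that individuals optimize supplies a substitute.

\begin{assumption}[Best responses]\label{as:br}
The set $\X$ is bounded, and the following hold on $\X$ with constants uniform in $w$, $y$ and $\omega$.
\begin{itemize}
\item[(a)] The predictor has an affine last layer: $f_x(w)=b+\ip{a}{h_\vartheta(w)}$ with $x=(b,a,\vartheta)$. The map $x\mapsto\nabla f_x(w)$ is Lipschitz.
\item[(b)] The loss is $\ell(z;x)=\psi(f_x(w),y)+\reg(x)$. The derivative $\psi'$ in the score is bounded and Lipschitz, and so is $\nabla\reg$.
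\item[(c)] $D(x)$ is the law of $(w_\omega(x),y_\omega)$ for a random individual $\omega$, where $w_\omega(x)$ maximizes $U_\omega(f_x(w),w)$ over a set $\mathcal W_\omega$. Each $U_\omega$ is either strictly increasing or strictly decreasing in its first argument.
\item[(d)] The map $g_\omega(x)=\nabla f_x(w)|_{w=w_\omega(x)}$ is Lipschitz in $x$.
\end{itemize}
\end{assumption}

The utilities and feasible sets are unknown and may differ between individuals. Utilities need not be concave, differentiable or linear in the score. Parts (a)--(d) hold, for example, for logistic regression against individuals with uniformly strongly convex costs on uniformly bounded closed convex feature sets.

\begin{theorem}[Best responses]\label{thm:br}
Suppose Assumptions~\ref{as:reg} and~\ref{as:br} hold, and let $\epsilon,\delta\in(0,1/2]$. Run PSTR with the estimate $\hat q$ of Appendix~\ref{app:br}. With probability at least $1-\delta$, it returns an $\epsilon$-SP after $O(\epsilon^{-4}\log\frac1{\epsilon\delta})$ deployments and $O(d_{c\epsilon}^2\epsilon^{-6}\log\frac1{\epsilon\delta})$ samples.
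\end{theorem}

The additional deployments only rescale the score or add a constant to it. These two perturbations reveal the response gradient in all directions outside $S$ at once.

\section{Conclusion}
For prediction-sensitive populations, the cost of optimizing without a response model is set by the spectrum of the predictor's tangent kernel, and it is bounded independently of the number of parameters. The worst-case exponents are large, and Theorem~\ref{thm:lower} shows that reducing them requires further assumptions. A gap of order $\log^2(1/\epsilon)$ remains between our bounds. We have not determined the rate when the effective dimension is below polylogarithmic, or whether Theorem~\ref{thm:br} is optimal.

\appendix

\section{Background}\label{app:background}
\paragraph{Responses to predictions.}
Mendler-D\"unner, Ding and Wang~\cite{mdw} and Kim and Perdomo~\cite{kim} study outcomes that respond to an individual's own prediction, and learn that dependence. Assumption~\ref{as:sens} also allows features to move and outcomes to depend on other people's predictions. PSTR never estimates the response map.

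\paragraph{Derivative-free optimization.}
Our estimator inside $S$ is the spherical estimator of~\cite{flaxman}, averaged over directions as in~\cite{hikimatakeda}. Biasing random search toward a subspace appears in~\cite{ges,asebo}, and~\cite{guided,chayti} exploit known parts of the gradient. The dimension-free analysis of~\cite{mezo} assumes a Hessian of low effective rank. We assume nothing about the Hessian beyond its norm.

\paragraph{Lower bounds.}
Revealing a hard function one stage at a time follows~\cite{carmon,arjevani}. The quadratic dimension cost of noisy function values is due to Shamir~\cite{shamir}. Long chains in low dimension are known~\cite{lowdim}, and Xia and Yuan~\cite{xia} use recursion to lengthen chains under a Lipschitz constraint. The new element here is a composition rule that doubles the number of stages while increasing the slope only additively. Liu et al.~\cite{liu26} list lower bounds for the decision-dependent problem as open.

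\paragraph{Symmetry of best responses.}
Lemma~\ref{lem:slutsky} is a form of the Slutsky equation, proved by the classical argument that excludes Ville cycles~\cite{hurwicz}. Diewert~\cite{diewert} observed that aggregate demand keeps this symmetry on the orthogonal complement of the individual demands. Lemma~\ref{lem:br} is a statistical counterpart. Symmetry is also used to compute gradients in~\cite{scellier,ho}, where the learner perturbs the followers' objectives directly. Here it can only deploy predictors.

\section{Estimator Construction}
\subsection{Proof of Lemma~\ref{lem:adequate}}
We have $q=\nabla_{x_1}R(x,x)$, $\E\|\hat q-q\|^2\le\nu^2\eta^2$ and $\nabla PR(x)-q=\nabla_{x_2}R(x,x)$. By Cauchy--Schwarz and Assumption~\ref{as:sens},
\[
|R(x,x')-R(x,x)|
=\Bigl|\E_{D(x)}\Bigl[(\ell(z;x)-PR(x))\Bigl(\tfrac{dD(x')}{dD(x)}-1\Bigr)\Bigr]\Bigr|
\le\sigma\Lambda\bigl(\E_{D(x)}\|f_{x'}-f_x\|^2\bigr)^{1/2}.
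\]
Put $x'=x+tu$, divide by $t$, and let $t\downarrow0$. The difference quotients of $f$ are bounded by $G$, so dominated convergence gives
\[
|\ip{\nabla_{x_2}R(x,x)}u|\le\sigma\Lambda\sqrt{u^\top\Sigma(x)u}.\tag*{\qed}
\]

The same proof works if $\sqrt{\chi^2}$ is replaced by total variation and the loss is bounded, or by the Wasserstein-1 distance and the loss is Lipschitz in $z$.

\subsection{Best-responding populations}\label{app:br}
Assumptions~\ref{as:reg} and~\ref{as:br} are in force. Let $e$ be the unit vector of the intercept $b$, and let $P(b,a,\vartheta)=(b,a,0)$. Fix an individual and omit $\omega$. Write $s(x)=f_x(w(x))$ for their score. The form of the predictor gives
\begin{equation}\label{eq:euler}
\ip{g(x)}e=1,\qquad \ip{g(x)}{Px}=s(x).
\end{equation}
In particular, $s$ is bounded and Lipschitz on $\X$.

\begin{lemma}[Slutsky equation]\label{lem:slutsky}
Suppose $g$ is differentiable at $x\in\X$ with Jacobian $M$, and put $v=Px$. Then
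\[
\nabla s(x)=Pg(x)+Mv-s(x)Me+\ip v{Me}\,g(x).
\]
\end{lemma}

\begin{proof}
We first show that there is no smooth closed curve $\kappa$ in $\X$ along which $\ip{g(\kappa)}{\dot\kappa}$ has a constant strict sign. Suppose $U$ is increasing in the score, and orient the curve so that the sign is positive. By compactness, $\ip{g(\kappa)}{\dot\kappa}$ is bounded away from zero. Consecutive points $x',x''$ of a fine enough partition therefore satisfy
\[
f_{x''}(w(x'))-f_{x'}(w(x'))\ge\ip{g(x')}{x''-x'}-C\|x''-x'\|^2>0 .
\]
At $x''$ the individual could keep the features $w(x')$ and receive a higher score. So the attained utility strictly increases at each step of a finite cycle, which is impossible. If $U$ is decreasing, use the opposite orientation.

Next take $u_1,u_2\perp g(x)$ and let $m(t)=u_1\cos t+u_2\sin t$. The mean of $\dot m^\top Mm$ over a period is $\beta=\frac12(u_2^\top Mu_1-u_1^\top Mu_2)$. Hence $\varphi(t)=\int_0^t(\beta-\dot m^\top Mm)$ is periodic. On the closed curve $\kappa=x+\rho m+\rho^2\varphi e$, equation~\eqref{eq:euler} gives, uniformly in $t$ as $\rho\to0$,
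\[
\ip{g(\kappa)}{\dot\kappa}=\rho^2(\dot\varphi+\dot m^\top Mm)+o(\rho^2)=\rho^2\beta+o(\rho^2).
\]
Thus $\beta=0$, so $M$ is symmetric as a bilinear form on $g(x)^\perp$.

For any $u$, both $v-s(x)e$ and $u-\ip{g(x)}ue$ lie in $g(x)^\perp$. Also $e^\top M=0$ by~\eqref{eq:euler}. Symmetry for this pair reads
\[
v^\top Mu-\ip{g(x)}u\,v^\top Me=u^\top M(v-s(x)e).
\]
This determines $M^\top v$. Substitute it into $\nabla s(x)=Pg(x)+M^\top v$.
\end{proof}

\paragraph{The estimator.}
Define two means that can be sampled by deploying $x'$:
\[
A(x')=\E_{D(x')}\bigl[\psi'(f_{x'}(w),y)\nabla f_{x'}(w)\bigr],\qquad
B(x')=\E_{D(x')}\bigl[f_{x'}(w)\,\psi'(f_{x'}(w),y)\nabla f_{x'}(w)\bigr].
\]
At $x\in\mathcal L$, let $v=Px$ and $x_{t_1,t_2}=x+t_1v+t_2e$. This decision has predictor $(1+t_1)f_x+t_2$. Draw $t$ uniformly from $[0,\eta]$ and evaluate
\begin{equation}\label{eq:qbr}
\nabla\reg(x)+PA(x)+\frac{A(x_{\eta,t})-A(x_{0,t})}\eta-\frac{B(x_{t,\eta})-B(x_{t,0})}\eta ,
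\end{equation}
replacing each of the five means by an average over $\lceil\eta^{-2}\rceil$ fresh samples. Let $\hat q$ be the average of $\lceil\eta^{-2}\rceil$ independent repetitions. It costs $O(\eta^{-2})$ deployments and $O(\eta^{-4})$ samples. For small $c$, all points used here and in the next proof lie in $\X$.

\begin{lemma}\label{lem:br}
This estimate $\hat q$ is adequate at every $x\in\mathcal L$.
\end{lemma}

\begin{proof}
The maps $A$ and $B$ are Lipschitz, so~\eqref{eq:qbr} is $O(1)$ for every $t$. Their integrands are bounded, so sampling adds variance $O(1)$ to each repetition. Hence $\E\|\hat q-q\|^2=O(\eta^2)$.

Let $X=x_{t_1,t_2}+\zeta$, where $t_1,t_2$ are uniform on $[0,\eta]$ and $\zeta$ is uniform in the ball of radius $\eta^2$, all independent. Since $X$ has a density, each $g_\omega$ is almost surely differentiable at $X$ by Rademacher's theorem. Its Jacobian $M_\omega(X)$ has operator norm $O(1)$. Fubini's theorem and dominated convergence give, almost surely,
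\[
\nabla PR(X)=\nabla\reg(X)+\E_\omega\bigl[\psi'(s_\omega(X),y_\omega)\nabla s_\omega(X)\bigr].
\]
Insert Lemma~\ref{lem:slutsky}. Every factor except $M_\omega(X)$ is bounded and Lipschitz, and $\|X-x\|=O(\eta)$. We may therefore evaluate those factors, and $\nabla PR$, at $x$ with error $O(\eta)$. Averaging over $X$ and writing $\bar M=\E_XM_\omega(X)$,
\begin{equation}\label{eq:frozen}
\nabla PR(x)=\nabla\reg(x)+PA(x)+\E_\omega\bigl[\psi'\bar Mv-s\psi'\bar Me+\psi'\ip v{\bar Me}g\bigr]+O(\eta),
\end{equation}
where $s$, $\psi'$ and $g$ are evaluated at $x$. Integrating along $v$ or $e$, and then dropping $\zeta$, gives
\[
\bar Mv=\E_t\frac{g(x_{\eta,t})-g(x_{0,t})}\eta+O(\eta),\qquad
\bar Me=\E_t\frac{g(x_{t,\eta})-g(x_{t,0})}\eta+O(\eta).
\]
For a bounded Lipschitz scalar function $\varphi$ and points $x',x''$ within $O(\eta)$ of $x$,
\[
\frac{\varphi(x')g(x')-\varphi(x'')g(x'')}\eta
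=\varphi(x)\frac{g(x')-g(x'')}\eta+\frac{\varphi(x')-\varphi(x'')}\eta\,g(x)+O(\eta),
\]
and the coefficient of $g(x)$ is $O(1)$. Apply this with $\varphi=\psi'(s,y)$ and $\varphi=s\psi'(s,y)$ to the two differences in~\eqref{eq:qbr}. Comparison with~\eqref{eq:frozen} yields
\[
\nabla PR(x)-q=\E_\omega[\kappa_\omega g_\omega(x)]+O(\eta)
\]
for scalars $|\kappa_\omega|\le C$. By Cauchy--Schwarz, $|\E_\omega[\kappa_\omega\ip{g_\omega(x)}u]|\le C\sqrt{u^\top\Sigma(x)u}$.
\end{proof}

\section{Proofs for Convergence}
\subsection{Proof of Lemma~\ref{lem:true}}
Write $x=x_k$, $\Sigma=\Sigma(x)$ and $\gamma=\|\nabla PR(x)\|$.

\paragraph{The subspace.}
The mean of $m$ independent centered Hilbert-space vectors of norm at most $b$ has norm above $t$ with probability at most $2e^{-mt^2/(2b^2)}$~\cite{pinelis}. Apply this in the Frobenius norm with $b=2G^2$. With probability at least $1-2e^{-\Gamma/8}$, we get $\|\widehat\Sigma-\Sigma\|\le\eta^2$. Condition on such a $\widehat\Sigma$. Weyl's inequality gives $r\le d_\eta$. Every unit vector $u\perp S$ has $u^\top\Sigma u\le3\eta^2$, so adequacy gives
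\begin{equation}\label{eq:outside}
\E\|\Pi_{S^\perp}(\hat q-\nabla PR(x))\|^2\le C\eta^2 .
\end{equation}

\paragraph{The error inside the subspace.}
Suppose $r\ge1$. By the divergence theorem, $\E\hat g_S$ is the average of $\Pi_S\nabla PR$ over the ball of radius $\eta$ around $x$ in $x+S$. Its bias is therefore at most $L\eta$.

The function $h(u)=(PR(x+\eta u)-PR(x-\eta u))/(2\eta)$ is odd and $(\gamma+L\eta)$-Lipschitz on the unit ball. For $r\ge2$, the Poincar\'e inequality on the sphere states $\operatorname{Var}h\le\E\|\nabla h\|^2/(r-1)$. Hence $\E h^2\le2(\gamma+L\eta)^2/r$, and this bound is immediate for $r=1$. The sampling noise in each difference quotient is conditionally centered, with variance at most $\sigma^2\eta^2/(2r)$. Thus
\[
\E\|\hat g_S-\E\hat g_S\|^2\le\frac{r^2}N\Bigl(\frac{2(\gamma+L\eta)^2}r+\frac{\sigma^2\eta^2}{2r}\Bigr)\le4\cdot10^{-5}\gamma^2+C\eta^2 .
\]
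Together with~\eqref{eq:outside}, this gives $\E\|\hat g-\nabla PR(x)\|^2\le10^{-4}(\epsilon+\gamma)^2$ when $c$ is small.

\paragraph{The majority center.}
Let $\rho=(\epsilon+\gamma)/48$, and call a copy good if it is within $\rho$ of $\nabla PR(x)$. By Markov's inequality, each copy is good with probability at least $3/4$. By Hoeffding's inequality, more than half are good except with probability $e^{-\Gamma/8}$. In that case the ball of radius $2\rho$ around any good copy contains a majority. So the ball of radius $2\rho$ around $v_k$ contains a majority, and hence a good copy. It follows that $\|v_k-\nabla PR(x)\|\le3\rho$. The total failure probability is at most $3e^{-\Gamma/8}\le\delta/T$. \qed

\subsection{Proof of Theorems~\ref{thm:upper} and~\ref{thm:br}}
Consider a true iteration with $x_k\in\mathcal L$, and let $\gamma=\|\nabla PR(x_k)\|$. If the algorithm returns, then $\gamma\le3\epsilon/4+(\epsilon+\gamma)/16$, so $\gamma<\epsilon$. Otherwise $\gamma>11\epsilon/17$, and
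\[
\Bigl\langle\nabla PR(x_k),\frac{v_k}{\|v_k\|}\Bigr\rangle\ge\gamma-2\|v_k-\nabla PR(x_k)\|\ge\frac{7\gamma-\epsilon}8\ge\frac{3\epsilon}8 .
\]
The step has length $\alpha\le1$ and so stays in $\X$. By smoothness,
\[
PR(x_k)-PR(x_{k+1})\ge\frac{3\epsilon\alpha}8-\frac{L\alpha^2}2=\frac{\epsilon^2}{16L},
\]
and in particular $x_{k+1}\in\mathcal L$.

The estimate $\hat q$ is adequate by Lemma~\ref{lem:adequate} or Lemma~\ref{lem:br}. By Lemma~\ref{lem:true} and induction, all executed iterations are true with probability at least $1-\delta$. On this event the algorithm returns, since $T$ steps would lower the risk by more than $\Delta$.

A true iteration uses $O(\Gamma d_\eta)$ deployments and $O(\Gamma d_\eta^2\eta^{-4})$ samples. The estimator of Appendix~\ref{app:br} adds $O(\Gamma\eta^{-2})$ deployments and $O(\Gamma\eta^{-4})$ samples. Multiplying by $T$ and using~\eqref{eq:deff} proves both theorems. \qed

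\section{Proofs for the Lower Bound}
All constants in this appendix are absolute. We build a function with slope $O(J^2)$ and bounded curvature whose stationary points can be reached only by finding $2^J$ hidden vectors in turn. The function acts as a binary counter, and all $2^J$ searches take place in the same block of coordinates.

\subsection{Tasks and their composition}
Fix a smooth nonincreasing $\varkappa:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For vectors $\theta,v$ of the same dimension, define
\[
K_\theta(v)=\varkappa(\|v\|/3)\,(12+\ip\theta v),\qquad
a_\theta(v)=\varkappa(4\|v-\theta\|),\qquad
b_\theta(v)=\varkappa(8\|v-\theta\|).
\]
We call $\theta$ a \emph{secret}, and call it \emph{valid} if $\|\theta\|\le2$. Until Appendix~\ref{app:info}, all secrets are valid. Then $0\le K_\theta\le24$, and the first two derivatives of all three functions are bounded independently of the dimension. Moreover,
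\begin{equation}\label{eq:K}
v-\nabla K_\theta(v)=v-\theta\quad\text{if }\|v\|\le3,\qquad
\|v-\nabla K_\theta(v)\|\ge1\quad\text{if }\|v\|>3 .
\end{equation}
For the second claim, note that $\varkappa'\le0$ and that $12+\ip\theta v\ge0$ for $\|v\|\le6$. So the radial component is at least $\|v\|-\|\theta\|$.

\begin{definition}[Task]
Let $Q$ be a quadratic form. A task over $Q$ is a pair $(H,\phi)$ of smooth functions, with $H\ge0$ and $0\le\phi\le1$, such that for every $t\ge0$,
\[
\|\nabla(Q-H-t\phi)(v)\|<1/8\quad\Longrightarrow\quad\phi(v)=1 .
\]
\end{definition}

We call $\phi$ the \emph{flag}. The parameter $t$ ensures that a reward for raising the flag creates no stationary point elsewhere.

The constant pair $(0,1)$ is a task over any $Q$. The pair $(K_\theta,a_\theta)$ is a task over $\|v\|^2/2$. Indeed, $-\nabla a_\theta(v)$ is a nonnegative multiple of $v-\theta$ and vanishes for $\|v\|>3$. By~\eqref{eq:K}, the gradient therefore has norm above $1/4$ whenever $\|v-\theta\|>1/4$.

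\begin{lemma}[Composition]\label{lem:compose}
Let $(H,\phi)$ and $(H',\phi')$ be tasks over the same $Q(v)$. Let $E\ge\sup H$ and $h>0$, and let $\theta\in\R^n$ be valid. Introduce a new block $u\in\R^n$, and write $a,b,K$ for $a_\theta,b_\theta,K_\theta$ evaluated at $u/h$. Then
\begin{equation}\label{eq:compose}
\widetilde H=(1-b)H+b\,(E+H')+h\bigl[a+(1-a)\phi\bigr]K,\qquad \widetilde\phi=b\,\phi'
\end{equation}
is a task over $\widetilde Q=Q(v)+\|u\|^2/(2h)$.
\end{lemma}

In words, finishing the first task turns on a slope that leads $u$ to $h\theta$. Arrival there locks in the gain $E$ and replaces the first task by the second.

\begin{proof}
Clearly $\widetilde H\ge0$ and $0\le\widetilde\phi\le1$. Let $F=\widetilde Q-\widetilde H-t\widetilde\phi$, and suppose $\|\nabla F(v,u)\|<1/8$. Put $\rho=\|u/h-\theta\|$.

Suppose $\rho>1/4$. Then $b$ vanishes near $u$, and $\nabla_vF=\nabla(Q-H-t'\phi)(v)$ with $t'=h(1-a)K\ge0$. Hence $\phi(v)=1$. At this $v$, the bracket in~\eqref{eq:compose} equals $1$ for every $u$. So $\nabla_uF=u/h-\nabla K_\theta(u/h)$, which has norm above $1/4$ by~\eqref{eq:K}. This is a contradiction.

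Suppose $1/8<\rho\le1/4$. Then $a=1$ and $\nabla_ua=0$, so
\[
\nabla_uF=(u/h-\theta)-(E+H'+t\phi'-H)\nabla_ub .
\]
The scalar factor is nonnegative, and $-\nabla_ub$ is a nonnegative multiple of $u/h-\theta$. Thus $\|\nabla_uF\|\ge\rho>1/8$, again a contradiction.

Therefore $\rho\le1/8$ and $a=b=1$. Now $\nabla_vF=\nabla(Q-H'-t\phi')(v)$, so $\phi'(v)=1$ and $\widetilde\phi=1$.
\end{proof}

\subsection{The counter}
Fix dimensions $n_0\ge n$, and let $E_j=24(j+1)2^j$. A task of level $0$ is $(K_\theta,a_\theta)$ on the \emph{base block} $\R^{n_0}$. Its secret is called a \emph{leaf}. A task of level $j+1$ is built in two steps, each with a new block, a new secret, and scale $h=2^j$.
\begin{enumerate}
\item Compose two tasks of level $j$, using $E=E_j$. They share their coordinates but have separate secrets.
\item Compose the result, as first task, with $(0,1)$, using $E=2E_j+24\cdot2^j$.
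\end{enumerate}
The second step makes the flag depend only on the newest block. A task of level $J$ lives in dimension $n_0+2Jn$. It has $2^J$ leaves and fewer than $3\cdot2^J$ secrets. Its quadratic form $Q$ does not depend on the secrets, and $\|\nabla^2Q\|\le1$.

\begin{lemma}[Size of the counter]\label{lem:size}
The construction yields a task $(H,\phi)$ at every level $J$, and
\[
H\le E_J,\qquad \|\nabla H\|\le C_0(J+1)^2,\qquad \|\nabla_{\rm base}H\|\le C_0,\qquad \|\nabla^2H\|\le C_0 .
\]
\end{lemma}

\begin{proof}
Suppose $H\le E_j$ at level $j$. After the first step the function is at most $2E_j+24\cdot2^j$, and after the second it is at most $2E_j+48\cdot2^j=E_{j+1}$. So Lemma~\ref{lem:compose} applies at every step.

Consider a composition at scale $h=2^j$. The flag $\phi$ in~\eqref{eq:compose} is a product of at most two cutoffs of scale $h$ or $h/2$. Thus $a$, $b$, $K$ and $\phi$ have derivatives of order $i\le2$ bounded by $Ch^{-i}$. Let $M_1$ and $M_2$ bound the gradients and Hessians of the two inputs $H,H'$. These inputs enter~\eqref{eq:compose} through a convex combination, so the output has bounds
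\begin{align*}
\widetilde M_1&\le M_1+CE_{j+1}/h+C\le M_1+C(j+1),\\
\widetilde M_2&\le M_2+CM_1/h+CE_{j+1}/h^2+C/h .
\end{align*}
The first recursion gives $M_1\le C(j+1)^2$. The increments in the second are then at most $C(j+1)^22^{-j}$, which is summable.

For $j\ge1$, the flags do not depend on the base block, so
$\nabla_{\rm base}\widetilde H=(1-b)\nabla_{\rm base}H+b\nabla_{\rm base}H'$.
The constant bound at level $1$ therefore persists at all levels.
\end{proof}

\subsection{Information}\label{app:info}
The formulas for $H$ and $\phi$ make sense for arbitrary secrets, and we now allow invalid ones. Order the secrets $\theta_1,\theta_2,\dots$ recursively. In each composition, list the secrets of the first task, then the new secret, then those of the second task. A point $\xi$ \emph{hits} a secret $\theta$ with block $u$ and scale $h$ if $\|u/h-\theta\|<1/2$. For leaves, $u$ is the base block and $h=1$.

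\begin{lemma}[One leaf at a time]\label{lem:chain}
For each leaf $\theta_i$, there are functions $\alpha_i(\xi)\in\R$ and $\beta_i(\xi)\in\R^{n_0}$, determined by $\theta_1,\dots,\theta_{i-1}$ and satisfying $\|\beta_i\|\le6$, with the following property. If $\xi$ hits no secret of index at least $i$, then
\[
\phi(\xi)=0\qquad\text{and}\qquad H(\xi)=\alpha_i(\xi)+\ip{\beta_i(\xi)}{\theta_i}.
\]
\end{lemma}

\begin{proof}
At level $0$, take $\alpha_i=12\varkappa(\|v\|/3)$ and $\beta_i=\varkappa(\|v\|/3)v$. Now consider a composition. If the leaf is in the first task, the new secret is not hit, so $a=b=0$. By induction $\phi=0$, and hence $\widetilde H=H$ and $\widetilde\phi=0$. If the leaf is in the second task, then $\phi'=0$ by induction, so $\widetilde\phi=0$. Also $\widetilde H-bH'$ and $b\in[0,1]$ depend only on earlier secrets, which preserves the required form.
\end{proof}

Draw the secrets independently, taking a secret of dimension $m\in\{n_0,n\}$ from $\mathcal N(0,I_m/m)$.

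\begin{lemma}[Query lower bound]\label{lem:query}
Suppose a randomized algorithm makes at most $2^Jq$ adaptive queries, where either
\begin{itemize}
\item[(i)] a query $\xi$ returns $H(\xi)$, and $q=\lfloor n_0/10\rfloor$; or
\item[(ii)] it returns $H(\xi)$ plus independent $\mathcal N(0,\varsigma^2)$ noise, and $q=\lfloor n_0^2\varsigma^2/360\rfloor$.
\end{itemize}
Then its output has $\phi>0$ with probability at most $3\cdot2^J(2^Jq+1)e^{-n/20}$.
\end{lemma}

\begin{proof}
Fix the algorithm's random seed, and pad it to exactly $2^Jq$ queries. Split these into $2^J$ consecutive phases of $q$ queries, assigned to the leaves in order. Treat the output as one more query in the last phase. Call a query in the phase of leaf $\theta_i$ \emph{premature} if it hits a secret of index at least $i$.

Consider a simulated run in which every query of that phase is answered using $\alpha_i(\xi)+\ip{\beta_i(\xi)}{\theta_i}$ in place of $H(\xi)$, with the same noise. By Lemma~\ref{lem:chain}, if the simulated run has no premature query, then it coincides with the real run and its output has $\phi=0$.

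Fix a simulated query in the phase of $\theta_i$. Condition on $\theta_1,\dots,\theta_{i-1}$ and all earlier answers, which determine the query. Secrets of index above $i$ still have their prior laws. The leaf $\theta_i$ has been seen only through at most $q$ adaptively chosen linear measurements $\beta$, so its conditional law is Gaussian.
\begin{itemize}
\item In case (i), its covariance is $I/n_0$ on the orthogonal complement of the measurement vectors.
\item In case (ii), its precision matrix is $n_0I+\varsigma^{-2}\sum\beta\beta^\top$. The second term has trace at most $36q/\varsigma^2\le n_0^2/10$, so at most $n_0/10$ of its eigenvalues exceed $n_0$.
\end{itemize}
Thus every secret $\theta$ of index at least $i$, of dimension $m$ say, has in some orthonormal basis at least $0.9m$ independent Gaussian coordinates with variance at least $1/(2m)$.

A Gaussian $Z$ of any mean and such a variance satisfies $\E e^{-mZ^2}\le2^{-1/2}$. So for any fixed $v$, Markov's inequality gives
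\[
\mathbb P\bigl(\|\theta-v\|<1/2\bigr)\le e^{m/4}\,2^{-0.45m}\le e^{-m/20}\le e^{-n/20}.
\]
A union bound over secrets and queries completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:embed}
\paragraph{Parameters.}
Let $\tau=16(1+C_0)\epsilon$, and let $J$ be the largest integer with $16\epsilon\tau E_J\le1$. For small $\epsilon$,
\[
J\ge1,\qquad J+1\le3\iota,\qquad c\,\epsilon^{-2}/\iota\le2^J\le\epsilon^{-2}.
\]
Let $n=\lceil300\iota\rceil$, so that $2Jn\le2000\iota^2$. Put $n_0=d_{C_*\epsilon}-2Jn$. If $C_*\ge4000$, the hypothesis on the spectrum gives $n_0\ge d_{C_*\epsilon}/2\ge n$. Also $n_0\le\epsilon^{-2}$ by~\eqref{eq:deff}.

Work in an eigenbasis of $\Sigma=\E[ww^\top]$, with eigenvalues in decreasing order. Take a task $(H,\phi)$ of level $J$. Place its $2J$ added blocks on the first $2Jn$ coordinates, where $\lambda_j\ge(C_*\epsilon\iota^2)^2$. Place its base block on the next $n_0$ coordinates, where $\lambda_j\ge(C_*\epsilon)^2$. The remaining coordinates are unused.

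\paragraph{The population.}
Under $D(x)$, let $w$ have the given distribution, and independently let $y\sim\mathcal N(\mu(x),1)$. Define
\[
\mu(x)=16\epsilon\tau H(x/\tau),\qquad \ell(z;x)=16\epsilon\tau Q(x/\tau)-y,\qquad x_0=0 .
\]
The learner thus wants to raise the outcome and pays a known ridge penalty. The family consists of all choices of valid secrets. We have
\[
PR(x)=16\epsilon\tau\,(Q-H)(x/\tau),\qquad \nabla PR(x)=16\epsilon\,\nabla(Q-H)(x/\tau).
\]

\paragraph{The assumptions.}
Take $\X=\R^d$. Lemma~\ref{lem:size} gives $0\le\mu\le1$, so the initial gap is at most $1$. It also gives $\|\nabla^2PR\|\le16\epsilon(1+C_0)/\tau=1$. The loss has variance $1$, its gradient is deterministic, and $\|\nabla f_x(w)\|=\|w\|\le1$. This verifies Assumption~\ref{as:reg}.

Summing over the coordinates in use, Lemma~\ref{lem:size} gives
\[
\sum_j\frac{(\partial_j\mu)^2}{\lambda_j}
\le\frac{(16\epsilon\cdot9C_0\iota^2)^2}{(C_*\epsilon\iota^2)^2}+\frac{(16\epsilon C_0)^2}{(C_*\epsilon)^2}\le\frac12
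\]
when $C_*$ is large. Hence $(\mu(x')-\mu(x))^2\le\frac12(x'-x)^\top\Sigma(x'-x)$. Since $e^t-1\le2t$ on $[0,1]$,
\[
\chi^2\bigl(D(x')\|D(x)\bigr)=e^{(\mu(x')-\mu(x))^2}-1\le\E\ip{x'-x}w^2 .
\]
This is Assumption~\ref{as:sens} with $\Lambda=1$.

\paragraph{The bounds.}
At an $\epsilon$-SP we have $\|\nabla(Q-H)(x/\tau)\|\le1/16$, so $\phi(x/\tau)=1$. The features carry no information about the secrets. Any number of samples from one deployment can be simulated from the exact value $H(x/\tau)$. A single sample can be simulated from one noisy value with $\varsigma=1/(16\epsilon\tau)$, where $c\epsilon^{-2}\le\varsigma\le\epsilon^{-2}$. So Lemma~\ref{lem:query} applies to any algorithm limited to
\[
2^J\lfloor n_0/10\rfloor\ \text{deployments}\qquad\text{or}\qquad 2^J\lfloor n_0^2\varsigma^2/360\rfloor\ \text{samples}.
\]
These budgets are at least $c\,d_{C_*\epsilon}\epsilon^{-2}/\iota$ and $c\,d_{C_*\epsilon}^2\epsilon^{-6}/\iota$, respectively.

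In both cases $q\le\epsilon^{-8}$. The probability that all secrets are valid and the algorithm succeeds is therefore at most $6\epsilon^{-12}e^{-n/20}\le6\epsilon^3$. By Gaussian concentration, some secret is invalid with probability at most $3\cdot2^Je^{-n/2}\le1/2$. So for some valid choice of secrets, the success probability is at most $12\epsilon^3<1/2$. \qed

\medskip
The spectrum was needed only for Assumption~\ref{as:sens} and for the bound $n_0\le\epsilon^{-2}$ in the union bound. If that assumption is dropped and $d\ge C\iota^2$, take $n=\lceil300\log(d/\epsilon)\rceil$ and $n_0=d-2Jn\ge d/2$. The same argument then gives the bound $\Omega(d^2\epsilon^{-6}/\iota)$ quoted after Corollary~\ref{cor:minimax}.

\subsection{Proof of Corollary~\ref{cor:minimax}}
The upper bounds follow from Theorem~\ref{thm:upper} and~\eqref{eq:deff}, stopping PSTR if it exceeds its budget. For the lower bounds, let
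\[
r_0=\lceil C_*\iota^2\rceil,\qquad r_1=\min\bigl\{d,\lfloor1/(2C_*^2\epsilon^2)\rfloor\bigr\},
\]
so that $r_1\ge r_0$ for small $\epsilon$. Give $w$ independent symmetric coordinates with $w_j^2=1/(2r_0)$ for $j\le r_0$, with $w_j^2=1/(2r_1)$ for $r_0<j\le r_1$, and with $w_j=0$ otherwise. Then $\|w\|\le1$. For small $\epsilon$ we have $d_{C_*\epsilon\iota^2}\ge r_0$ and $d_{C_*\epsilon}=r_1\asymp\min\{d,\epsilon^{-2}\}$, so Theorem~\ref{thm:lower} gives the claim. \qed

\end{document}
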